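# The Price of Lumping in the Extended State Observer with Built-In Zero Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract—** The general model-based extended state observer (GMB-ESO) accommodates plant zeros by merging all physical disturbances into one total disturbance and discarding their input matrix. The accuracy lost in this step is quantified for observable single-input single-output discrete-time linear plants with noise-free measurements and componentwise rate-bounded disturbances. The benchmark is the least worst-case error of any causal estimator that knows the discarded matrix. First, for the current total disturbance, the steady-state error of GMB-ESO with all eigenvalues at $\omega_o\in[0,1)$ is at most $2+2/(1-\omega_o)$ times the benchmark. No smaller constant is valid for all plant orders. In particular, the deadbeat design can be improved by a factor approaching, but never reaching, four. Then, for the earlier sample needed to cancel the disturbance in a plant with $m$ zeros, relative degree $r$ and order $n=m+r$, the largest loss of the deadbeat design is $\sqrt{m+1}\,\exp\big(\Theta(\max(m-r,0)^2/n)\big)$, up to absolute factors. Finally, the lower bound in this law holds for every causal estimator, linear or not, that is not given the disturbance matrix.

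## I. Introduction

Active disturbance rejection control rests on a deliberate loss of information. Everything unknown about a plant is collected in one signal, which an extended state observer (ESO) estimates and the controller cancels [1]. The designer need not know where the physical disturbances enter, and tunes only a bandwidth [2].

Chen, Gao, Hu and Shao [3] extended this idea to observable linear plants with zeros. Their GMB-ESO retains the whole nominal model, including its zero dynamics, and replaces the physical disturbance matrix $D_0$ by an artificial channel without invariant zeros. With all eigenvalues at the origin, it returns the total disturbance with a delay of $n+1$ steps, as does a delayed unknown input observer (UIO) [4]. This performance is identified in [3] as a ceiling for GMB-ESO.

The delay and error formulas have since been extended to multivariable plants [5], and conditions for suitable equivalent disturbances to exist in that setting are given in [6]. Optimal worst-case accuracy is studied for noisy integrator chains in [7]. For one fixed model, optimal estimation under magnitude bounds is a classical problem of optimal recovery and $\ell_1$ theory [8], [9]. To our knowledge, these works do not bound the cost of discarding $D_0$.

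There is such a cost. The total disturbance of [3] combines $n$ consecutive samples of the physical disturbances, so it can be partly predicted. This raises three questions: 1) by how much can knowledge of $D_0$ improve on the UIO ceiling; 2) how does the answer depend on the zero dynamics when the estimate is used for cancellation; and 3) can a nonlinear or adaptive estimator avoid the loss without being given $D_0$?

Section II defines the benchmark. Section III answers the first question with a sharp constant. Section IV treats the other two, and Section V concludes.

## II. The Total Disturbance and Its Minimax Error

Consider the single-input single-output plant
$$x(k+1)=A_0x(k)+B_0u(k)+D_0d(k),\qquad y(k)=C_0x(k),\tag{1}$$
where $k\in\mathbb Z$, $x\in\mathbb R^n$ and $d\in\mathbb R^q$. Two assumptions are in force in all statements below.

**Assumption 1.** $(A_0,C_0)$ is observable, and the transfer function from $u$ to $y$ is not zero.

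**Assumption 2.** $|d_j(k+1)-d_j(k)|\le1$ for all $j$ and $k$.

Other rate bounds are absorbed into the columns of $D_0$.

Let $z$ be the forward shift, $w=z^{-1}$, $\nu=n-1$ and $t_+=\max(t,0)$. For a polynomial or power series in $w$, the norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to its coefficients, while $\|\cdot\|_\infty$ is its maximum modulus on the unit circle. For a row, $\|\cdot\|_1$ is summed over the entries.

Put $a(z)=\det(zI-A_0)$ and $b(z)=C_0\operatorname{adj}(zI-A_0)B_0$. The plant has $m=\deg b$ zeros and relative degree $r=n-m\ge1$. By observability, its input-output behavior is exactly
$$a(z)y=b(z)u+f,\qquad f=C_0\operatorname{adj}(zI-A_0)D_0\,d.\tag{2}$$
The signal $f$ is the total disturbance $f_b$ of [3, Sec. IV]. Write
$$f(k)=c(w)d(k+\nu),\qquad \delta(k)=d(k+\nu)-d(k+\nu-1),$$
where $c(w)=\sum_{i=0}^{\nu}c_iw^i$ is a row of $q$ polynomials. Then $(1-w)f=c\,\delta$, and $\delta$ is an arbitrary sequence with entries in $[-1,1]$.

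Define $E_0$ by $C_0A_0^iE_0=0$ for $0\le i<\nu$ and $C_0A_0^{\nu}E_0=1$. GMB-ESO with built-in zero dynamics is
$$\hat X(k+1)=A\hat X(k)+Bu(k)+L\big(y(k)-C\hat X(k)\big),\tag{3}$$
$$A=\begin{bmatrix}A_0&E_0\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}B_0\\0\end{bmatrix},\qquad C=[C_0,\ 0].$$
The last entry of $\hat X$ is the estimate $\hat f$. By [3, Lemma 2], the polynomial $\chi(z)=\det(zI-A+LC)$ can be assigned freely. We use only stable $\chi$ and evaluate (3) in steady state.

**Lemma 1.** (1) Every row $c$ of real polynomials of degree at most $\nu$ arises from exactly one $D_0$.

(2) The transfer function of (3) from $f$ to $\hat f$ is $\chi(1)/\chi(z)$.

*Proof.* Write $a(z)=\sum_j a_jz^{n-j}$ with $a_0=1$. Then $c_i=\sum_{j\le i}a_jC_0A_0^{i-j}D_0$. The map from $D_0$ to these coefficients is the observability matrix followed by a unit triangular matrix. This proves (1).

The same formula gives $C_0\operatorname{adj}(zI-A_0)E_0=1$. Hence
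$$C\operatorname{adj}(zI-A)=[(z-1)C_0\operatorname{adj}(zI-A_0),\ 1].$$
Since $\chi=(z-1)a+C\operatorname{adj}(zI-A)L$, the last entry of $L$ is $\chi(1)$. By (2) and (3), the innovation $\iota=y-C\hat X$ satisfies $\chi(z)\iota=(z-1)f$ and $(z-1)\hat f=\chi(1)\iota$. This proves (2). $\square$

An *estimator* $\mathcal E$ is any rule that produces $\hat f(k)$ from the data available to (3), namely $u(j)$ and $y(j)$ for $j<k$. It may be nonlinear and time-varying. By (2), these data determine $f(j)$ for $j\le k-n-1$. Conversely, two total disturbances that agree at those times can produce identical data, even if they come from different matrices $D_0$.

For a horizon $h\ge1$, define
$$J_h(\mathcal E,c)=\sup|f(k-n-1+h)-\hat f(k)|,\qquad J_h^*(c)=\inf_{\mathcal E}J_h(\mathcal E,c).$$
The supremum is over all times and all trajectories satisfying Assumption 2. The estimator in the infimum may depend on $D_0$. Estimating $f(k)$ corresponds to $h=n+1$.

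Call a real polynomial $T$ *admissible* if $w^h$ divides $T$ and
$$G=\frac{c\,(1-T)}{1-w}\tag{4}$$
is polynomial. Then $f-Tf=G\delta$, so $T$ defines an estimator with error $\|G\|_1$. The same error formula holds for stable rational $T$ with $T(1)=1$.

The next lemma is the standard duality of [8], [9], proved here for our signal class.

**Lemma 2.** With $f$ ranging over the total disturbances generated by $c$,
$$J_h^*(c)=\sup\{|f(0)|:\ f(k)=0\text{ for }k\le-h\}=\inf_{T\text{ admissible}}\|G\|_1.\tag{5}$$

*Proof.* If $f$ vanishes for $k\le-h$, the data available for estimating $f(0)$ cannot separate $f$ from $-f$. Thus the supremum is at most $J_h^*$, which is at most the infimum.

Suppose $c(1)\ne0$, and put $H=1+w+\dots+w^{h-1}$. Admissibility forces $T(1)=1$. The admissible errors are therefore $G=cH+cw^hQ$, with $Q$ any real polynomial. By the Hahn–Banach theorem in $\ell_1$, there is a $\delta$ with entries in $[-1,1]$ such that $(c\delta)(k)=0$ for $k\le-h$ and $(cH\delta)(0)$ equals the infimum. A corresponding $f$ is constant for $k\le-h$, and $f(0)-f(-h)$ equals the infimum. Adding a constant vector to $d$ makes $f(-h)=0$.

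If $c(1)=0$, write $c=(1-w)\bar c$. Then $f=\bar c\delta$ and $G=\bar c+\bar cw^hQ$. The same argument gives the required $f$ directly. $\square$

A suitably placed impulse in $\delta$ shows that $J_h^*(c)>0$ whenever $c\ne0$. Also, both $\|G\|_1$ and the error of (3) are sums over the entries of $c$. To bound their ratio from above, it therefore suffices to treat scalar $c$.

## III. The Gap between GMB-ESO and the Optimal Estimator

This section first establishes a lower bound for every admissible filter. The sharp comparison with GMB-ESO and a second-order example follow.

### A. An Unavoidable Lag

For scalar $c$ and admissible $T$, define polynomials $p$ and $R$ by
$$c=(1-w)p+c(1)w^h,\qquad G=p+w^hR.\tag{6}$$
The first $h$ coefficients of both $p$ and $G$ are the partial sums of the coefficients of $c$, whatever $T$ is.

**Lemma 3.** $\|p\|_1+\|R\|_1\ge(h-\nu/2)\,|c(1)|$.

*Proof.* We may assume $c(1)=1$. Let $\zeta_i$ be the zeros of $c$, with multiplicity, and put
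$$\beta=\sum_{|\zeta_i|<1}\frac{1-|\zeta_i|^2}{|1-\zeta_i|^2}.$$
We have $c'(1)=\sum_i(1-\zeta_i)^{-1}$ and
$$2\operatorname{Re}\frac1{1-\zeta}-1=\frac{1-|\zeta|^2}{|1-\zeta|^2}.\tag{7}$$
Consequently $p(1)=h-c'(1)\ge h-\nu/2-\beta/2$. It remains to show that $\|R\|_1\ge\beta/2$ when $\beta>0$.

Let $c_{\rm in}$ be the monic factor of $c$ formed by its zeros in the open unit disc. Let $S$ be the left shift on complex one-sided $\ell_2$, restricted to the sequences annihilated by $c_{\rm in}$ of that shift. Then $S$ is a finite-dimensional contraction with characteristic polynomial $c_{\rm in}$.

Equations (4) and (6) give $1-(1-w)R=c\,T/w^h$. Hence
$$Y:=(I-S)^{-1}=R(S),\qquad \|Y\|\le\|R\|_1.$$
For $\xi=Y\phi$ we have $S\xi=\xi-\phi$, and so
$$\langle(Y+Y^*-I)\phi,\phi\rangle=\|\xi\|^2-\|S\xi\|^2=|\xi_0|^2.$$
Thus $Y+Y^*-I$ is positive semidefinite of rank at most one. Its largest eigenvalue equals its trace, which is $\beta$ by (7). Therefore $2\|Y\|\ge1+\beta$. $\square$

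**Remark 1.** Bounding an interpolant through a restricted shift is the elementary direction of Sarason's method [10]. Here it shows that any reduction of $p(1)$ produced by zeros inside the disc must be paid for in $R$.

### B. The Sharp Constant

Let $\mathcal E_{\omega_o}$ denote (3) with all eigenvalues at $\omega_o\in[0,1)$.

**Theorem 1.** (1) For every $D_0$,
$$J_{n+1}(\mathcal E_{\omega_o},c)\le\left[2+\frac2{n+3}\left(\frac{n+1}{1-\omega_o}-4\right)_+\right]J_{n+1}^*(c).\tag{8}$$
The bracket is smaller than $2+2/(1-\omega_o)$.

(2) Fix $\omega_o$ and $\varepsilon>0$. There is an $n_0$ such that every nominal plant of order $n\ge n_0$ has a nonzero single-column $D_0$ with
$$J_{n+1}(\mathcal E_{\omega_o},c)\ge\left(2+\frac2{1-\omega_o}-\varepsilon\right)J_{n+1}^*(c).$$
For this $D_0$, observer (3) with a different stable gain attains $J_{n+1}^*(c)$.

*Proof.* By Lemma 1, $\mathcal E_{\omega_o}$ has transfer function
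$$T_o=\left(\frac{(1-\omega_o)w}{1-\omega_ow}\right)^{n+1}.$$
This is the generating function of a sum of $n+1$ independent geometric variables. The coefficients of $H_o=(1-T_o)/(1-w)$ are its tail probabilities. They lie in $[0,1]$ and sum to $(n+1)/(1-\omega_o)$.

*Upper bound.* Take scalar $c$ and admissible $T$, with $h=n+1$. Since $\deg p<h$, equation (6) and Lemma 3 give
$$\|G\|_1=\|p\|_1+\|R\|_1\ge\tfrac{n+3}{2}|c(1)|.\tag{9}$$
Write $c=(1-w)\bar p+c(1)w^\nu$. Then $\deg\bar p<\nu$ and $\|\bar p\|_1=\|p\|_1-2|c(1)|$. The error of $\mathcal E_{\omega_o}$ is
$$\|\bar p(1-T_o)+c(1)w^\nu H_o\|_1\le2\|p\|_1+\left(\frac{n+1}{1-\omega_o}-4\right)|c(1)|.$$
Together with (9) and Lemma 2, this proves (8).

*Construction.* Fix $0<\eta<1/4$ and an integer $N>\eta^{-4}$. For $n>N$, set
$$\alpha=\tfrac12+\eta,\quad\lambda=1-\eta,\quad\rho=\lambda^{1/N},\quad M=\lfloor\nu/N\rfloor,\quad K=NM.$$
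Use Lemma 1 to choose $D_0$ so that
$$c=(1-w)g+w^K,\qquad g=\eta K+\alpha M\sum_{j=0}^{N-1}\rho^jw^{jM}.\tag{10}$$
We claim that $c$ has no zero with $|w|\le1$.

Suppose first that $K|1-w|>\eta^{-3/2}$. The number $Z=\alpha/[N(1-\rho w^M)]$ has positive real part, and $g/K=\eta+Z-\lambda Zw^K$. By the Cauchy–Schwarz inequality,
$$|g|/K\ge\sqrt{\eta^2+|Z|^2}-\lambda|Z|\ge\eta\sqrt{1-\lambda^2}\ge\eta^{3/2}.$$
Thus $|(1-w)g|>1\ge|w^K|$, and $c(w)\ne0$.

Suppose next that $K|1-w|\le\eta^{-3/2}$, and put $v=w^M$. We have
$$|M(1-w)-(1-v)|=|1-w|\,\Big|\sum_{i=0}^{M-1}(1-w^i)\Big|\le\tfrac12M^2|1-w|^2.$$
So $c(w)$ differs by at most $1/(2N\eta^3)<\eta/2$ from
$$\eta K(1-w)+\alpha-\alpha\sum_{j=1}^{N-1}(\rho^{j-1}-\rho^j)v^j+(1-\alpha\rho^{N-1})v^N.$$
The real part of this expression is at least $2\alpha\rho^{N-1}-1\ge2\alpha\lambda-1\ge\eta/2$. The claim follows.

*The optimal error.* By the claim, $\chi(z)=z^{n+1}c(1/z)/c(0)$ is monic and stable. Since $c(1)=1$, the corresponding observer has transfer function $w^{n+1}/c$. Its error kernel is $g+w^K+\dots+w^n$. Every admissible $G$ begins with these $n+1$ coefficients, so this observer is optimal by Lemma 2.

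We have $g(1)=\gamma K$, where $\gamma\in(0,\tfrac12+2\eta]$ does not depend on $n$. Thus, as $n\to\infty$ with $\eta$ and $N$ fixed,
$$J_{n+1}^*(c)=\gamma n+O(1).$$

*The error of GMB-ESO.* Since $\deg g<K$,
$$J_{n+1}(\mathcal E_{\omega_o},c)=g(1)+\|w^KH_o-gT_o\|_1.$$
Both series inside the norm have nonnegative coefficients. The distribution generated by $T_o$ has variance $O(n)$, and $g$ has only $N$ nonzero coefficients. By Chebyshev's inequality, all but $o(n)$ of the mass of $gT_o$ lies on $O(n^{2/3})$ indices. On those indices $w^KH_o$ has mass $o(n)$. Therefore
$$J_{n+1}(\mathcal E_{\omega_o},c)=2\gamma n+\frac n{1-\omega_o}+o(n).$$
The ratio tends to $2+1/[\gamma(1-\omega_o)]$. Taking $\eta$ small proves (2). $\square$

**Remark 2.** For $\omega_o=0$ and $n\ge3$, the bracket in (8) is $4n/(n+3)$. If $D_0=E_0$, then $c=1$ and the deadbeat observer is exactly minimax, which confirms the ceiling of [3] in the worst-case sense. When $f$ is obtained by lumping, the same observer can pass that ceiling by a factor approaching four. No causal estimator does better than four.

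### C. A Second-Order Example

Take the discrete double integrator with a mismatched disturbance,
$$A_0=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad C_0=[1,\ 0],\qquad D_0=\begin{bmatrix}\alpha\\1\end{bmatrix},\qquad\alpha\ge1.$$
Here $c=\alpha(1-w)+w$. The deadbeat error kernel is $\alpha+w+w^2+(1-\alpha)w^3$, with norm $2\alpha+1$. Moving one eigenvalue from $0$ to $1-1/\alpha$ removes the last term and gives the minimax error $\alpha+2$. For $\alpha=10$, the error falls from $21$ to $12$. As $\alpha\to\infty$, the ratio approaches the bound $2$ given by (8).

## IV. The Effect of Built-In Zero Dynamics

We now turn from estimation to cancellation. The zeros shorten the relevant horizon, and a polynomial inequality controls the resulting loss.

### A. The Sample Needed for Cancellation

The input $u(k)$ first appears in (2) at time $k-m$. If it is chosen so that $[b(z)u](k-m)=-\hat f(k)$, then
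$$[a(z)y](k-m)=f(k-m)-\hat f(k).$$
This recursion for $u$ is stable when the zero dynamics are stable, although the results below do not need that property.

The uncancelled disturbance is therefore the estimation error at horizon $h=n+1-m=r+1$. For the deadbeat observer,
$$J_{r+1}(\mathcal E_0,c)=\|cH\|_1,\qquad H=1+w+\dots+w^r.$$

Below, $\Gamma$ and $\kappa$ denote positive absolute constants whose values may change between occurrences.

### B. A Polynomial Inequality

The next lemma shows that a multiplier which preserves the first half of a polynomial's coefficients can reduce its peak only by a bounded factor. It also bounds the reduction when fewer coefficients are preserved.

**Lemma 4.** Let $N,h\ge1$. If $P$ and $T$ are complex polynomials, $\deg P\le N$, and $w^h$ divides $T$, then
$$\|P\|_\infty\le\exp\left(\Gamma+\Gamma\frac{(N-2h)_+^2}{N}\right)\|P(1-T)\|_\infty.$$

*Proof.* For $P\ne0$, rotate and scale so that $P(1)=\|P\|_\infty=1$. Put
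$$\epsilon=\|P(1-T)\|_\infty,\qquad h'=\min(h,\lfloor N/2\rfloor),\qquad\Delta=N/2-h'.$$
We may assume $\epsilon\le1$. It suffices to prove
$$\log(1/\epsilon)\le\Gamma(1+\Delta^2/N).\tag{11}$$

*Step 1: moving the zeros to the circle.* Reflect the zeros of $P$ out of the open disc, preserving $|P|$ on the circle and $P(1)=1$. Let $P^\#(w)=w^N\overline{P(1/\bar w)}$. The quotient $P^\#/P$ is a finite Blaschke product equal to $1$ at $w=1$. It therefore omits $-1$ in the open disc.

It follows that $(P+P^\#)/2$ has no zeros there. Being self-inversive, it has degree $N$ and all its zeros on the circle. It equals $1$ at $w=1$, and its modulus on the circle is at most $|P|$. Replace $P$ by this polynomial. The bound $\|P(1-T)\|_\infty\le\epsilon$ is preserved.

With $w=(1-\tau)/(1+\tau)$, we now have
$$P=\frac{Q(\tau)}{(1+\tau)^N},\qquad Q(\tau)=\prod_{j=1}^N(1+it_j\tau),\qquad t_j\in\mathbb R.$$
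In particular, $\epsilon\ge|P(0)|\ge2^{-N}$. Put $\tau_1=6\Delta/N+2/\sqrt N$. If $\tau_1>1/4$, then $N\le\Gamma(1+\Delta^2/N)$, and (11) follows. Assume henceforth that $\tau_1\le1/4$.

*Step 2: choosing a scale.* For $0\le\tau<1$, let
$$v(\tau)=\tfrac12\sum_j\log(1+t_j^2\tau^2)-\tfrac N2\log(1-\tau^2)\ge\tfrac12N\tau^2.$$
Then $v(0)=0$ and $v(\tau_1)\ge3\Delta\tau_1+2$. Hence some $\tau_0\in(0,\tau_1]$ satisfies
$$v_0:=v(\tau_0)=3\Delta\tau_0+2\le\Gamma(1+\Delta^2/N).\tag{12}$$

*Step 3: bounding $Q$ at that scale.* Define
$$\psi(s)=\int_0^1\log|1+s\xi|\,d\xi=(1+1/s)\log|1+s|-1,$$
where the last expression is extended continuously to $s=0,-1$. For real $s$ and $|\zeta|\le2$,
$$\log|1+s\zeta|\le2\psi(s)\operatorname{Re}\zeta+\Gamma\log(1+s^2).\tag{13}$$
For $|s|\le1/2$, this follows from $\log|1+s\zeta|\le s\operatorname{Re}\zeta+2s^2$ and $|2\psi(s)-s|\le s^2$. For $|s|>1/2$, both $\log(1+2|s|)$ and $|\psi(s)|$ are at most $\Gamma\log(1+s^2)$.

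For imaginary $\tau$ we have $|P|\le1$, so $|Q(\tau)|\le(1+|\tau|^2)^{N/2}$. Averaging logarithms over the segments from $0$ to $\mp i\tau_0$ gives, for both signs,
$$\sum_j\psi(\pm t_j\tau_0)\le\tfrac12N\tau_0^2\le v_0.$$
For $|\tau|\le2\tau_0$, apply (13) to $(s,\zeta)=\pm(t_j\tau_0,\,i\tau/\tau_0)$, with the sign chosen so that $\operatorname{Re}\zeta\ge0$. Summing over $j$ yields $\log|Q(\tau)|\le\Gamma v_0$.

*Step 4: comparison on a half-disc.* On $\{\operatorname{Re}\tau\ge0,\ |\tau|\le2\tau_0\}$, consider the analytic function
$$\Psi=w^{-h'}P(1-T)=w^{-h'}P-U,\qquad U=PT/w^{h'}.$$
The polynomial $U$ satisfies $|U|\le1+\epsilon\le2$ on the unit circle, and hence in the unit disc. Moreover,
$$|w^{-h'}P|=|Q(\tau)|\,|1-\tau^2|^{-N/2}\,|w|^\Delta.$$
Step 3 and the inequalities $N\tau_0^2\le2v_0$ and $v_0\ge2$ now give $|\Psi|\le e^{\Gamma v_0}$ on the half-disc. On its diameter, $|\Psi|\le\epsilon$.

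At $\tau_0$ we have $\log w\ge-3\tau_0$, so (12) gives $|\Psi(\tau_0)|\ge e^2-2>1$. Let $\theta$ be the harmonic measure of the diameter seen from $\tau_0$. By scaling, $\theta$ is a positive absolute constant. Subharmonicity of $\log|\Psi|$ gives $0\le\theta\log\epsilon+\Gamma v_0$. With (12), this proves (11). $\square$

### C. A Threshold at the Relative Degree

**Theorem 2.** Let $\sigma=(m-r)_+^2/n$. There are absolute constants $\Gamma,\kappa>0$ such that the following hold for every nominal plant.

(1) For every $D_0$,
$$J_{r+1}(\mathcal E_0,c)\le\Gamma\sqrt{m+1}\;e^{\Gamma\sigma}\,J_{r+1}^*(c).$$

(2) For every estimator $\mathcal E$ chosen independently of $D_0$, there is a nonzero single-column $D_0$ with
$$J_{r+1}(\mathcal E,c)\ge\kappa\sqrt{m+1}\;e^{\kappa\sigma}\,J_{r+1}^*(c).$$

*Proof of (1).* Let $h=r+1$, and take scalar $c$ and admissible $T$.

*Case $m\le n/3$.* Split $p=p_-+w^hp_+$ with $\deg p_-<h$. Let $\tilde c(w)=w^\nu c(1/w)$ and $\tilde G=\tilde c(1-T)/(1-w)$. The polynomial $\tilde G$ has the same modulus as $G$ on the circle.

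For $h\le k<\nu$, the coefficient of $w^k$ in $p$ is $-(c_{k+1}+\dots+c_\nu)$. Up to sign, this is the coefficient of $w^{\nu-k-1}$ in $\tilde G$, because $\nu-k-1\le m-3<h$. These are all the coefficients of $p_+$, and there are at most $m$ of them. Parseval's identity gives
$$\|p_+\|_1\le\sqrt m\,\|\tilde G\|_2=\sqrt m\,\|G\|_2\le\sqrt m\,\|G\|_1.$$
Thus $\|p\|_1\le(1+\sqrt m)\|G\|_1$. Since $G=p_-+w^h(p_++R)$ and $h-\nu/2\ge h/6$, Lemma 3 yields
$$h|c(1)|\le6\big(\|G\|_1+2\|p_+\|_1\big)\le(6+12\sqrt m)\|G\|_1.$$
Finally, $cH=p(1-w^h)+c(1)w^hH$, and so
$$\|cH\|_1\le2\|p\|_1+h|c(1)|\le(8+14\sqrt m)\|G\|_1.$$

*Case $m>n/3$.* Put $\ell=\lceil\sqrt n\rceil$, $\lambda=2^{-1/\ell}$ and
$$V=\sum_{j=0}^{\ell-1}(\lambda w)^j=\frac{1-w^\ell/2}{1-\lambda w}.$$
On the circle, $\tfrac12|1-w|\le|1-\lambda w|\le|1-w|+1/\ell$. Hence
$$|(1-w)V|\le3,\qquad 1/|V|\le2\big(|1-w|+1/\ell\big).$$
Apply Lemma 4 to $P=cV$ with $N=n+\ell$. Here $\|P(1-T)\|_\infty\le3\|G\|_1$ and $N-2h\le m-r+\sqrt n$. Therefore, on the circle,
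$$|c(w)|\le\Gamma e^{\Gamma\sigma}\big(|1-w|+1/\ell\big)\|G\|_1.$$
Multiply by $|H|$, and use $\|(1-w)H\|_2=\sqrt2$ and $\|H\|_2=\sqrt h\le\ell$. This gives $\|cH\|_2\le\Gamma e^{\Gamma\sigma}\|G\|_1$. The polynomial $cH$ has at most $2n<6m$ coefficients, so $\|cH\|_1\le\sqrt{6m}\,\|cH\|_2$.

In both cases, Lemma 2 completes the proof of (1).

*Proof of (2).* For any two scalar polynomials $c^+$ and $c^-$,
$$J_h^*([c^+,c^-])\le J_h(\mathcal E,c^+)+J_h(\mathcal E,c^-).\tag{14}$$
Indeed, a signal in the supremum (5) for the pair has the form $f^+-f^-$. Here $f^\pm$ is generated by $c^\pm$, and $f^+(k)=f^-(k)$ for $k\le-h$. The two signals can produce the same data, and then $\mathcal E$ gives the same estimate of $f^+(0)$ and $f^-(0)$.

By (14), for one of the two polynomials the ratio $J_h(\mathcal E,\cdot)/J_h^*(\cdot)$ is at least
$$\Lambda=\frac{J_h^*([c^+,c^-])}{J_h^*(c^+)+J_h^*(c^-)}.$$
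For $m\le2$, the trivial ratio $1$ suffices. For $m\ge3$, we construct a pair in each of three ranges. Lemma 1 realizes all the polynomials used.

*Range 1: $m\le r$.* Let $\ell$ be the largest power of two not exceeding $m-2$. The Rudin–Shapiro polynomial of degree $\ell-1$ has coefficients $\pm1$ and modulus at most $\sqrt{2\ell}$ on the circle [11]. Divide it by $2\sqrt{2\ell}$ to obtain $W$ with
$$\|W\|_\infty\le\tfrac12,\qquad\|W\|_1\ge\tfrac14\sqrt{m-2}.$$
Set $c^\pm=(1-w)(1\pm w^hW)$, of degree $h+\ell\le\nu$. Then $f^\pm=(1\pm w^hW)\delta$.

The factor $1\pm w^hW$ has a stable causal inverse. So $f^\pm(k)=0$ for $k\le-h$ forces $\delta(k)=0$ at those times, and $f^\pm(0)=\delta(0)$. By (5), $J_h^*(c^\pm)=1$.

Now let $\delta(-h-j)=\operatorname{sign}W_j$ for $0\le j<\ell$, and let $\delta$ vanish elsewhere. Since $\ell\le h$, the signals $f^\pm$ agree for $k\le-h$, whereas $f^\pm(0)=\pm\|W\|_1$. Hence $\Lambda\ge\tfrac14\sqrt{m-2}$.

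*Preparation for $m>r$.* Let $b^\pm=((1\pm w)/2)^\nu$. Let $F$ be the distribution function of the binomial law with parameters $\nu$ and $1/2$, and put $\mu=\sum_{j=0}^rF(j)$. We claim that
$$J_h^*(b^\pm)\le2\mu,\qquad\mu\le6\sqrt n\,e^{-\sigma/2}.\tag{15}$$

If $f$ is generated by $b^\pm$ and vanishes for $k\le-h$, then $(1\pm w)^\nu\delta=0$ at those times. Boundedness forces $\delta(k)=\alpha(\mp1)^k$ there, with $|\alpha|\le1$. Subtract this sequence from $\delta$ at all times. The increments of $f$ do not change, and the new input is bounded by $2$ and vanishes for $k\le-h$. The $j$th partial sum of the coefficients of $b^\pm$ has modulus at most $F(j)$. Hence $|f(0)|\le2\mu$.

Hoeffding's inequality [12] states that $F(\nu/2-t)\le e^{-2t^2/\nu}$ for $t\ge0$. Since $\nu/2-r=(m-r-1)/2\ge0$,
$$\mu\le e^{-(m-r-1)^2/(2\nu)}\sum_{j\ge0}e^{-2j^2/\nu}\le e^{1-\sigma/2}\cdot2\sqrt n.$$
This proves (15).

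*Range 2: $m>r\ge\nu/10$.* Take $c^+=b^+$ and the constant polynomial $c^-=\lambda:=e^{-h^2/(2\nu)}$. The choice $T=w^h$ shows that $J_h^*(c^-)\le h\lambda$.

Let $k_0=\lfloor(\nu+h)/2\rfloor$, and drive $c^+$ by a unit step in $\delta$ at time $-k_0$. Then
$$f^+(k)-f^+(k-1)=F(k+k_0).$$
For $k\le-h$, this is at most $\lambda$ by Hoeffding's inequality. So $f^-(k)=f^+(\min(k,-h))$ can be generated by $c^-$. Furthermore,
$$f^+(0)-f^-(0)=\sum_{j=k_0-h+1}^{k_0}F(j)\ge h/2.$$
To see the inequality, pair terms from opposite ends. Their indices sum to at least $\nu$, while $F$ is nondecreasing and $F(j)+F(\nu-1-j)=1$.

Since $h\ge n/10$ and $\sigma\le n$, (15) gives
$$\Lambda\ge\frac{h/2}{2\mu+h\lambda}\ge\frac1{240\,n^{-1/2}e^{-\sigma/2}+2e^{-n/200}}\ge\kappa\sqrt n\,e^{\kappa\sigma}.$$

*Range 3: $r<\nu/10$.* Take $c^\pm=b^\pm$. If $T$ is admissible for the pair, then $(1-T)/(1-w)$ is a polynomial with constant term $1$. Its modulus is therefore at least $1$ somewhere on the circle. Everywhere on the circle, $\max(|b^+|,|b^-|)\ge2^{-\nu/2}$. Thus (5) gives $J_h^*([c^+,c^-])\ge2^{-\nu/2}$.

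The binary entropy of $1/10$ is less than $0.47$ bits. The entropy bound for binomial sums gives $\mu\le nF(r)\le n\,2^{-0.53\nu}$. Consequently
$$\Lambda\ge\frac{2^{0.03\nu}}{4n}\ge\kappa\sqrt n\,e^{\kappa\sigma}.$$
Since $n\ge m+1$, the last two ranges also give the asserted bound. $\square$

**Remark 3.** For $m\le r+\sqrt n$, the largest loss of the deadbeat GMB-ESO has exact order $\sqrt{m+1}$. In this range it is optimal, up to an absolute factor, among estimators that are not given $D_0$. For $m\ge(\tfrac12+\varepsilon)n$ with fixed $\varepsilon>0$, every such estimator loses a factor exponential in $n$ for some $D_0$.

**Remark 4.** Theorem 2(2) covers estimators that try to identify $D_0$ online. Its proof applies even if the estimator is told that $D_0$ is one of two specified columns. These columns may differ in scale, since the rate bound is absorbed into $D_0$.

## V. Concluding Remarks

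With exact measurements and rate-bounded physical disturbances, the lumping step of [3] costs little when the goal is to estimate the current total disturbance. Theorem 1 limits the possible improvement on the deadbeat observer to a factor of four, and a change of observer gain can approach that factor. For cancellation, Theorem 2 shows that the cost grows as the square root of the number of zeros until that number passes the relative degree, and becomes exponential once the excess is proportional to the order. No estimator avoids this growth without information about where the disturbances enter.

The two constants in the exponents of Theorem 2 have not been matched. Measurement noise and the resulting closed-loop output error are not treated here.
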